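# A Short Proof of the Liu–Jie Sensing Matrix Theorem in Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Jie defined a sensing matrix by inclusions between subspaces of a singular linear space over $\mathbb F_q$. Their main theorem asserts that it has coherence $q^{-d}$ and restricted isometry constants $\delta_k\le (k-1)q^{-d}$ for $k\le q^d$. As printed, the theorem holds exactly when their parameters satisfy $h=l$ or $h_2=0$. We prove it throughout this range from one count of linear maps, without group actions or matrix normal forms, and obtain equality in the bound on $\delta_k$. For all other admissible parameters, the same proof applies once certain columns are deleted. We also show that the coherence assertion for the whole matrix fails only when $h<l$ and $h_1=0<h_2$.

**Key–Words:** Sensing matrices, Singular linear spaces, Complements, Coherence, Restricted isometry constants.

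## 1 Introduction

Compressed sensing recovers a vector $x\in\mathbb R^t$ from a shorter vector $\Phi x$, provided that $x$ is *$k$-sparse*, that is, has at most $k$ nonzero entries. Two standard quantities measure how well the matrix $\Phi$ serves this purpose.

**Definition 1.** [1] *The restricted isometry constant $\delta_k(\Phi)$ is the least $\delta\ge0$ such that*
$$\bigl|\,\|\Phi x\|_2^2-\|x\|_2^2\,\bigr|\le\delta\|x\|_2^2$$
*for all $k$-sparse $x$. When $\delta_k<1$, the matrix has the restricted isometry property (RIP) of order $k$.*

**Definition 2.** *A matrix $\Phi$ with nonzero columns $u_1,\dots,u_t$ has coherence*
$$\mu(\Phi)=\max_{i\ne j}\frac{|\langle u_i,u_j\rangle|}{\|u_i\|_2\|u_j\|_2}.$$

The following link between them, and its proof, are well known.

**Lemma 3.** [2] *If $\Phi$ has unit columns and coherence $\mu$, then $\delta_k(\Phi)\le(k-1)\mu$.*

**Proof.** For $k$-sparse $x$, the Cauchy–Schwarz inequality gives
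$$\bigl|\,\|\Phi x\|_2^2-\|x\|_2^2\,\bigr|\le\mu\sum_{i\ne j}|x_ix_j|=\mu(\|x\|_1^2-\|x\|_2^2)\le(k-1)\mu\|x\|_2^2.\qquad\square$$

Matrices of small coherence have been built from polynomials [3], finite geometries [4], subspace codes [5] and orthogonal spaces [6]. Our subject is the construction of Liu and Jie [7], recalled in Definition 6. Its parameters are nonnegative integers with
$$h_1\le h_2\le\Bigl\lfloor \frac h2\Bigr\rfloor,\qquad h\le l,\qquad d=i_1-h_1<i_2-h_2\le\Bigl\lfloor\frac{n+l-h}{2}\Bigr\rfloor. \tag{1}$$
Their main result [7, Theorem 9] asserts that the resulting matrix satisfies
$$\mu(\Phi)=q^{-d}, \tag{2}$$
$$\delta_k(\Phi)\le (k-1)q^{-d}\quad\text{for } 1\le k<q^d+1. \tag{3}$$

The only earlier proof known to us is the one in [7]. It enumerates subspaces by using transitivity of the singular general linear group and reducing block matrices to normal form. A second transitivity argument gives the column weight. The inner product of two columns is then evaluated on an intersection of codimension one.

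We keep from [7] the observation that an inner product counts the rows lying in an intersection. We replace the enumeration by the classical description of complements as graphs of linear maps, familiar from attenuated spaces [8]. The resulting formula, Lemma 4, gives both the column weight and the bound on all inner products. We also check that the bound is attained, which [7] takes for granted.

The printed statement needs a correction, since the columns do not always have equal weight. The following table covers all parameters allowed by (1).

| Parameters | Assertion (2) | Assertion (3) |
|---|---|---|
| $h=l$ or $h_2=0$ | true (Theorem 7) | true, with equality (Theorem 7) |
| $h<l$ and $h_1\ge1$ | true (Theorem 10) | fails at $k=1$ (Theorem 11) |
| $h<l$ and $h_1=0<h_2$ | false (Theorem 11) | fails at $k=1$ (Theorem 11) |

The short proof consists of Lemmas 3–5 and Theorem 7. In the last two cases it proves both assertions for an explicit submatrix. Theorems 10 and 11 serve only to settle the uncorrected statement in those cases.

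## 2 Singular linear spaces

This section fixes the notation and proves two lemmas. Let $V=\mathbb F_q^{n+l}$, with a distinguished $l$-dimensional subspace $E$. As in [9], a subspace $P$ has *type* $(i,j)$ if $\dim P=i$ and $\dim(P\cap E)=j$. Fix a subspace $W$ of type $(n+l-d,h)$, and put
$$\mathcal M(i,j)=\{P:\ P\text{ has type }(i,j)\text{ and }P+W=V\}.$$

We assume (1) throughout and write $m=i_2-h_2$. Since $E/(E\cap W)$ embeds in $V/W$, we have $l-h\le d$. Hence $n\ge 2m-d$, and so $d<m<n$.

Call the members of $\mathcal M(i_1,h_1)$ *rows*, and let $N(Q)$ be the number of rows contained in a subspace $Q$. Call $Q$ *regular* if $Q\cap E\subseteq W$. Subspaces of a regular subspace are regular.

The Gaussian coefficient ${a\brack b}_q$ is the number of $b$-dimensional subspaces of $\mathbb F_q^a$, so it is nondecreasing in $a$. Our counting tool is the following fact.

> $(\ast)$ A subspace $X$ of dimension $a$ and codimension $b$ has $q^{ab}$ complements.

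Indeed, the complements are the graphs of the linear maps from one fixed complement to $X$.

**Lemma 4.** *Let $Q$ be regular. If $Q+W\ne V$, then $N(Q)=0$. Otherwise*
$$N(Q)=q^{d(\dim Q-i_1)}{\dim(Q\cap E)\brack h_1}_q. \tag{4}$$

**Proof.** The first claim is clear, so let $Q+W=V$. For a row $U\subseteq Q$ we have $U\cap E\subseteq U\cap W$. Both spaces have dimension $h_1=i_1-d$, so they are the same subspace $A$ of $Q\cap E$. Thus $U/A$ is a complement of $(Q\cap W)/A$ in $Q/A$.

Conversely, take any $h_1$-dimensional $A\subseteq Q\cap E$ and any such complement $U/A$. Then $U+W=V$, $\dim U=d+h_1$ and $A\subseteq U\cap E\subseteq U\cap W=A$. So $U$ is a row.

Since $(Q\cap W)/A$ has dimension $\dim Q-i_1$ and codimension $d$ in $Q/A$, formula (4) follows from $(\ast)$. $\square$

**Lemma 5.** *If $d\le a\le n$ and $0\le b\le h$, then $\mathcal M(a+b,b)$ has a regular member.*

**Proof.** Choose $v_1,\dots,v_a$ one at a time, independent modulo $E$, with the first $d$ also independent modulo $W$. This is possible because $V$ is not a union of two proper subspaces. Add to their span a $b$-dimensional subspace of $E\cap W$. $\square$

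## 3 The construction

We now recall the matrix of [7] and prove the main theorem. Afterwards we examine the parameters for which the printed statement fails.

**Definition 6.** [7] *Let $\Phi_0$ have rows indexed by $\mathcal M(i_1,h_1)$ and columns indexed by $\mathcal M(i_2,h_2)$. Its $(U,P)$ entry is $1$ if $U\subseteq P$, and $0$ otherwise. Put*
$$\omega=q^{d(i_2-i_1)}{h_2\brack h_1}_q,\qquad \Phi=\frac1{\sqrt\omega}\,\Phi_0 .$$

Let $\Psi$ be the submatrix of $\Phi$ formed by the columns whose index $P$ is regular. If $h=l$ then $E\subseteq W$, and if $h_2=0$ then $P\cap E=0$. In either case $\Psi=\Phi$.

**Theorem 7.** *Under (1), the matrix $\Psi$ has unit columns, and*
$$\mu(\Psi)=q^{-d},\qquad \delta_k(\Psi)=(k-1)q^{-d}<1\quad\text{for }1\le k<q^d+1.$$
*In particular, (2) and (3) hold whenever $h=l$ or $h_2=0$.*

**Proof.** The inner product of the columns $P,P'$ of $\Psi$ is $N(P\cap P')/\omega$. By Lemma 4 it equals $1$ if $P=P'$. If $P\ne P'$, then $P\cap P'$ has dimension at most $i_2-1$ and meets $E$ in dimension at most $h_2$, so the same lemma bounds the inner product by $q^{-d}$. Hence $\mu(\Psi)\le q^{-d}$, and Lemma 3 gives $\delta_k(\Psi)\le(k-1)q^{-d}$.

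For equality, take a regular $Q\in\mathcal M(i_2-1,h_2)$ from Lemma 5. Each $v\notin Q+E$ gives a regular column $P=Q+\langle v\rangle$, since $P\cap E=Q\cap E$. As $\dim(Q+E)=m-1+l<n+l$, the number of these columns is at least
$$\frac{q^{n+l}-q^{n+l-1}}{q^{i_2}-q^{i_2-1}}=q^{n+l-i_2}\ge q^m>q^d .$$
Any two of them meet in $Q$, so by (4) their inner product is exactly $q^{-d}$. The sum of $k$ of them therefore has squared norm $k\bigl(1+(k-1)q^{-d}\bigr)$. Thus both bounds are attained. $\square$

**Remark 8.** One can also repair the statement by measuring types against $E\cap W$ instead of $E$. This replaces $(n,l)$ by $(n+l-h,h)$, leaves (1) and $\omega$ unchanged, and makes every subspace regular. With that definition, Theorem 7 gives (2) and (3) for the whole matrix and all parameters in (1).

Some repair is necessary, as a small example shows.

**Example 9.** Take $q=2$, $n=l=3$, $E=\langle e_4,e_5,e_6\rangle$ and $W=\{x:x_6=0\}$, so that $d=1$ and $h=2$. The types $(i_1,h_1)=(1,0)$ and $(i_2,h_2)=(3,1)$ satisfy (1), and $\omega=4$. The rows correspond to the vectors outside $W\cup E$. The columns
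$$\langle e_1+e_6,\ e_2,\ e_6\rangle\quad\text{and}\quad\langle e_1+e_6,\ e_2,\ e_4+e_6\rangle$$
contain three rows each. They share two, namely $e_1+e_6$ and $e_1+e_2+e_6$. Hence $\mu(\Phi)\ge 2/3$, whereas (2) asserts $1/2$.

When $h_1\ge1$, the coherence assertion survives unequal column weights.

**Theorem 10.** *Assume (1) and $h_1\ge1$. Then $\mu(\Phi)=q^{-d}$. After each column is scaled to unit length, the matrix has $\delta_k=(k-1)q^{-d}$ for $1\le k<q^d+1$.*

**Proof.** No column is zero. Indeed, as in Lemma 5, a column $P$ contains $d$ vectors that are independent both modulo $W$ and modulo $E$. Together with an $h_1$-dimensional subspace of $P\cap E$, they span a row.

Suppose that distinct columns $P,P'$ share a row. Then $P=(P\cap P')+(P\cap W)$, so we may fix $z\in(P\cap W)\setminus P'$. For each common row $U$, put $Z=U+\langle z\rangle\subseteq P$, and call the $q^{i_1}$ complements of $\langle z\rangle$ in $Z$ the *lifts* of $U$. A lift $U'$ satisfies $U'+W=V$, and it determines $U=(U'+\langle z\rangle)\cap P'$. By $(\ast)$, at least $q^d$ lifts of $U$ are rows:

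- If $\dim(Z\cap E)=h_1$, then $z\notin E$, and the $q^d$ lifts containing $Z\cap E$ are rows.
- If $\dim(Z\cap E)=h_1+1$, the lifts not containing $Z\cap E$ are rows. There are at least $q^{d+h_1}-q^{d-1}\ge q^d$ of them.

Hence $N(P)\ge q^dN(P\cap P')$, and likewise for $P'$. This gives $\mu(\Phi)\le q^{-d}$, and Lemma 3 bounds $\delta_k$ for the rescaled matrix. The submatrix $\Psi$ attains both bounds. $\square$

Finally, we show that the restrictions in Theorems 7 and 10 cannot be removed.

**Theorem 11.** *Assume (1), $h<l$ and $h_2\ge1$. Then some column of $\Phi$ is not a unit vector, so (3) fails at $k=1$. If also $h_1=0$, then $\mu(\Phi)>q^{-d}$.*

**Proof.** Take a regular $Q\in\mathcal M(i_2-1,h_2-1)$ from Lemma 5, and a vector $y\in E\setminus W$. Then $P=Q+\langle y\rangle$ is a column. Put
$$B=P\cap E,\qquad B_0=B\cap W=Q\cap E,\qquad r=m-d\ge1,\qquad K=q^{d(i_2-i_1)}.$$
Note that $i_2-i_1=r+h_2-h_1$, and that $\omega$ is $K$ times the number of $h_1$-dimensional subspaces $A\subseteq B$. For each such $A$ we count the rows $U\subseteq P$ with $U\cap E=A$.

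*Case $A\subseteq B_0$.* Here $U\cap W=A$, so $U/A$ is one of the $K$ complements of $(P\cap W)/A$ in $P/A$. Each complement contains exactly one of the $q^{i_2-i_1}$ elements of $(y+(P\cap W))/A$. Writing the complements as graphs over one that contains $y+A$ shows that these elements occur equally often. The condition $U\cap E=A$ excludes precisely the $q^{h_2-1-h_1}$ elements of $(y+B_0)/A$. The count is therefore $K(1-q^{-r-1})$.

*Case $A\not\subseteq B_0$.* Here $A+W=B+W$. So $U+W=V$ means that the $d$-dimensional space $S=(U+B)/B$ maps onto $V/(B+W)$, which has dimension $d-1$. The kernel $T$ of $P/B\to V/(B+W)$ has dimension $r+1$. There are $1+q+\dots+q^r$ choices for the line $S\cap T$. By $(\ast)$, there are then $q^{(d-1)r}$ choices for $S$, and $q^{d(h_2-h_1)}$ choices for $U$ given $S$. The count is therefore $K(1+q^{-1}+\dots+q^{-r})$.

If $h_1\ge1$, the proportion of subspaces $A$ in the first case is $(q^{h_2-h_1}-1)/(q^{h_2}-1)<1/2$. Consequently
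$$\frac{N(P)}{\omega}\ge\frac{(1-q^{-2})+(1+q^{-1})}{2}>1 .$$

If $h_1=0$, only the first case occurs, and $N(P)<\omega$. Choose $w\in(E\cap W)\setminus B_0$. Then $w\notin P$, so $P'=Q+\langle y+w\rangle$ is a different column, and the same count gives $N(P')<\omega$. But $N(P\cap P')=N(Q)=q^{-d}\omega$ by (4). Hence $\mu(\Phi)>q^{-d}$. $\square$
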